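# Ranked Tell-Tales: A Characterization of Proper Generation under Replay for Arbitrary Language Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the language families, of any cardinality, that admit *proper generation in the limit under replay*. In this model a learner must eventually propose members of the family that lie inside an unknown target, while any point of an earlier proposal may return as data. Li and Zhang (2026) settled the case of finite families and deterministic learners, where the first proposal decides everything. Our criterion gives each language a finite tell-tale and an ordinal rank, and imposes a one-step condition on them. It reduces to their first-proposal condition under finite elasticity, and to an iterated Angluin condition for countable antichains. In general the ranks are unavoidable: countable families of bounded Littlestone dimension already simulate every infinite game with a $\mathbf\Pi^0_3$ winning condition. We also show that almost-sure success is equivalent to deterministic success on countable families, and we determine the optimal success probability of every finite family.

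## 1 Introduction

When can a learner recover from its own outputs? A released model produces data that later become mixed with genuine examples. Which distinctions between possible targets does a release destroy? Is one careful choice at the start enough, or can the damage accumulate forever?

These questions can be made precise within *language generation in the limit* (Kleinberg and Mullainathan, 2024). A *proper* learner proposes languages from a known family, and its proposals must eventually be subsets of the target. On clean data, every countable family has such a learner. Racca, Valko, and Sanyal (2026) let the adversary *replay* points of earlier proposals, and showed that four languages can then make the task impossible.

Li and Zhang (2026) reduced this example to three languages and characterized the finite families for which the task is possible. Their learner makes a first proposal and afterwards never exposes a new invalid point. On an infinite family, the learner may be forced to guess again. Each guess can hide further distinctions, and these can force further guesses.

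This paper determines when that process can be controlled. It contains four results.

- **A characterization for all families.** Proper generation under replay is equivalent to a one-step condition on tell-tales and ordinal ranks (Theorem 1).
- **Criteria without ranks.** The condition of Li and Zhang, imposed on finite subgroups, is exact for all families of finite elasticity (Theorem 2). An iterated tell-tale condition is exact for a class that includes all countable antichains (Theorem 3).
- **A matching lower bound.** For countable families the problem is $\Game\mathbf\Pi^0_3$-complete. No criterion of the usual finite-witness form exists, and no countable ordinal bounds the ranks (Theorem 4 and Corollary 5).
- **Randomized learners.** On countable families, a learner that succeeds almost surely can be derandomized. On finite families, the optimal success probability is the value of a finite matrix game (Theorem 6).

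## 2 Related Work

**Replay.** The model, and the device of tracking observations that cannot be replays, come from Racca et al. (2026). The closest result is Theorem 1 of Li and Zhang (2026), recalled in Section 4.2. Their three-language family is taken from Kleinberg et al. (2026). We reuse their indistinguishability argument in Theorem 2 and their least-residual learner in Theorem 6(b). Dmitriev et al. (2026) study replay in online classification.

**Finite witnesses.** Tell-tales were introduced by Angluin (1980) to characterize identification. Finite witnesses also characterize ordinary generation (Li, Han, Jiang, and Gao, 2026) and stable generation (Mansouri et al., 2026), both without replay. Like these works, our necessity proofs adapt the locking-sequence argument of Blum and Blum (1975). Finite elasticity is due to Wright (1989) and Motoki et al. (1991).

**Ordinals and infinite games.** Ordinals measure the progress of a learner in Freivalds and Smith (1993) and Bousquet et al. (2021). They are also a standard way to certify winning strategies, including in games with infinitely many colors (Grädel and Walukiewicz, 2006). Our ranks follow this tradition. Beros (2013) and Rossegger et al. (2024) compute the descriptive complexity of other notions of learnability.

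## 3 Building the Criterion

### 3.1 The replay model

Let $\mathcal H$ be a nonempty family of infinite sets whose union $U$ is countable. A *language* always means a member of $\mathcal H$. In round $n\in\mathbb N=\{0,1,\ldots\}$, the learner receives $x_n\in U$ and proposes a language $J_n$. The input is a *complete replay text* for the target $L\in\mathcal H$ if

$$
x_n\in L\cup\bigcup_{t<n}J_t\quad\text{for all }n,
\qquad\text{and}\qquad
L\subseteq\{x_n:n\in\mathbb N\}.
$$

We call the first requirement *legality*. The learner *succeeds* if $J_n\subseteq L$ for all large $n$. The family is *generatable* if one deterministic learner succeeds on every complete replay text of every target. As in Li and Zhang (2026), learners need not be computable.

### 3.2 States and successors

A *state* is a tuple $(S,W,D,\rho)$ with the following parts:

- a finite set $S\subseteq U$ of points known to be genuine;
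- a finite union $W$ of languages, holding the points open to replay;
- for each language $L$, a finite *tell-tale* $D(L)\subseteq L$ and a countable ordinal *rank* $\rho(L)$.

The languages containing $S$ are the *candidates* of the state.

Let $K$ be a candidate. A *$K$-successor* is a state $(S\cup T,\,W\cup H,\,D',\rho')$, where $T\subseteq K\setminus W$ is finite and $H\subseteq K$ is a language. Moreover, every language $L\supseteq S\cup T$ must satisfy one of two clauses:

- **Keep.** $D'(L)=D(L)$, $\rho'(L)=\rho(L)$, and $D(L)\subseteq K\cup W$ implies $H\subseteq L$.
- **Drop.** $\rho'(L)<\rho(L)$.

Informally, a learner that suspects $K$ waits for the evidence $T$ and then proposes $H$. The proposal must be valid for every surviving language whose tell-tale could also arise from $K$ and replay. Breaking this promise, or changing the tell-tale, lowers the rank.

A set of states is *closed* if it contains a $K$-successor of each of its states, for each candidate $K$ of that state. This definition involves a single step, and it mentions no texts or learners.

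## 4 Theoretical Findings

All proofs are in Appendix A.

### 4.1 Characterizing arbitrary families

**Theorem 1 (Ranked tell-tale criterion).** *A family $\mathcal H$, of any cardinality, is generatable if and only if some closed set of states contains, for every $x\in U$, a state $(\{x\},J,D,\rho)$ with $J\in\mathcal H$.*

Unions of closed sets are closed. Hence each family has a largest closed set, and it suffices to test that one.

### 4.2 Removing the ranks on two classes

Given a point $x$ and a language $J$, partition the languages $L\ni x$ according to their *residual* $L\setminus J$. Call the parts the *$(x,J)$-groups*. Li and Zhang prove that a finite family is generatable exactly when every $x$ has a $J$ for which the intersection of each $(x,J)$-group contains a language.

A family has *finite elasticity* if there are no infinite sequences of points $w_0,w_1,\ldots$ and languages $K_1,K_2,\ldots$ with $\{w_0,\ldots,w_{n-1}\}\subseteq K_n$ and $w_n\notin K_n$ for all $n\ge1$. Finite families have this property, so the next theorem contains theirs.

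**Theorem 2 (When the first proposal decides).** *A family of finite elasticity is generatable if and only if, for every $x\in U$, there is a language $J$ such that any finitely many members of one $(x,J)$-group contain a common language.*

For example, take the positive-dimensional affine subspaces of $\mathbb Q^d$, with $d\ge2$. Elasticity is finite because each $w_n$ would enlarge the affine hull. If $J$ is a line missing $x$, every language $L\ni x$ is the affine hull of $L\setminus J$. The groups are singletons, so this family is generatable.

Call two languages *compatible* if they contain a common language. Compatibility is transitive on every antichain, that is, every family of pairwise incomparable languages. More generally, it is transitive whenever each language contains exactly one inclusion-minimal language.

**Theorem 3 (Iterated tell-tales).** *Let $\mathcal H$ be countable, with transitive compatibility. Then $\mathcal H$ is generatable if and only if there is a set $\mathcal P$ of pairs $(S,W)$, with $S$ finite and $W$ a finite union of languages, such that:*

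1. *for every $x\in U$, some language $J$ has $(\{x\},J)\in\mathcal P$;*
2. *for every $(S,W)\in\mathcal P$ and every language $K\supseteq S$, there are a finite $T\subseteq K\setminus W$ and a language $H\subseteq K$ such that $(S\cup T,W\cup H)\in\mathcal P$ and every language $L$ with $S\cup T\subseteq L\subseteq K\cup W$ is compatible with $K$.*

On an antichain, necessarily $H=K$. Condition 2 is then Angluin's condition relative to $W$, required again after $K$ has been added to $W$.

The iteration matters even on simple families. Take the sets $\mathbb N\setminus\{i\}$ together with an infinite set $Z$ disjoint from $\mathbb N$. The choice $J=Z$ makes all groups singletons. However, conditions 1 and 2 force a pair $(S,W)\in\mathcal P$ with $S\subseteq\mathbb N$ and $W\supseteq\mathbb N\setminus\{1\}$. Condition 2 then fails for $K=\mathbb N\setminus\{i\}$ and $L=\mathbb N\setminus\{j\}$, with distinct $i,j\notin S\cup\{1\}$. This family satisfies the first-proposal condition but is not generatable.

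### 4.3 Showing that the ranks are necessary

In each round of the following infinite game, Player I picks $a\in\mathbb N$ and then Player II picks $b\in\mathbb N$. A *position* is a finite sequence of complete rounds. A *coloring* $c$ assigns a natural number to each position. Player II wins a play of $\Gamma_c$ if every color occurs only finitely often along it.

**Theorem 4 (Replay simulates infinite games).** *For each coloring $c$ there is a countable family $\mathcal H_c$ that is generatable if and only if Player II has a winning strategy in $\Gamma_c$. The family depends continuously on $c$, has no chain $L\subsetneq L'\subsetneq L''$, and has Littlestone dimension at most $11$.*

Give the sequences $(L_i)_{i\in\mathbb N}$ of subsets of $\mathbb N$ the product topology. Let $\mathrm{Gen}$ consist of the sequences that list a generatable family. A subset $A$ of a Polish space $Y$ is in $\Game\mathbf\Pi^0_3$ if there is a countable intersection $B\subseteq Y\times\mathbb N^{\mathbb N}$ of $F_\sigma$ sets such that $y\in A$ exactly when Player II can force a play $w$ with $(y,w)\in B$.

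**Corollary 5 (Exact complexity).**

*(a) $\mathrm{Gen}$ is $\Game\mathbf\Pi^0_3$-complete under continuous reductions from $\mathbb N^{\mathbb N}$. It is neither analytic nor coanalytic.*

*(b) For every countable ordinal $\gamma$, some generatable countable family has no closed set as in Theorem 1 with all ranks below $\gamma$.*

Consider any criterion that asks for finite witnesses, attached to languages or to finite sequences of languages, subject to a Borel condition. It defines an analytic set, so by (a) it cannot characterize generatability. The conditions of Theorems 2 and 3 are also analytic, so neither extends to all countable families.

### 4.4 Allowing randomized learners

Let $\mathcal H$ be countable. A *randomized learner* is a deterministic learner that depends measurably on a private random seed. An *adversary for $L$* chooses each point as a function of the earlier proposals, and it must produce a complete replay text for $L$ whatever the proposals are. A learner's *success probability* is the infimum, over targets and their adversaries, of the probability that it succeeds.

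A *plan for $x$* consists of a language $J$ and a language $h(E)$ for each $(x,J)$-group $E$. It *covers* $L\ni x$ if $h(E)\subseteq L$ for the group $E$ of $L$.

**Theorem 6 (The value of randomness).**

*(a) A countable family has a randomized learner with success probability $1$ if and only if it is generatable.*

*(b) For a finite family, the largest success probability is*

$$
v(\mathcal H)=\min_{x\in U}\ \max_{\mu}\ \min_{L\ni x}\ \Pr_{\pi\sim\mu}[\pi\text{ covers }L],
$$

*where $\mu$ ranges over distributions on plans for $x$. The minimum of $v$ over families of $N\ge2$ languages is $2/N$.*

The theorem of Li and Zhang corresponds to $v(\mathcal H)=1$. Their three-language example has value $2/3$.

## 5 Discussion and Conclusion

On finite families, replay is a problem about the first proposal. On countable families, it is as hard as an arbitrary $\mathbf\Pi^0_3$ game. Theorem 1 covers both cases. It asks for a certificate and is not a closed-form test, and Corollary 5 shows that no Borel test can replace it. Two directions remain.

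**Intermediate probabilities.** We do not determine optimal success probabilities below one for infinite families, and we do not treat randomized learners on uncountable families.

**Formalization.** The proofs here have not been machine-checked. The replay development in GenLimitLib would be a natural base for verifying them.

## Appendix Roadmap

Appendix A.1 fixes notation. The remaining subsections prove the results of Section 4 in order.

| Result | Proof |
|---|---|
| Theorem 1: arbitrary families | A.2 |
| Theorems 2 and 3: criteria without ranks | A.3 |
| Theorem 4 and Corollary 5: simulation of games | A.4 |
| Theorem 6: randomized learners | A.5 |

## A Theoretical Findings: Proofs

### A.1 Histories

List $U$ without repetition, and let $U_k$ be the set of its first $k$ points. Other enumerations may repeat points.

A *history* is a nonempty finite sequence of points. Fix a deterministic learner $G$, and write $G(\sigma)$ for its last proposal on the history $\sigma$. Let $W(\sigma)$ be the union of all its proposals along $\sigma$, including the last. Let $S(\sigma)$ be the set of points that, on arrival, belonged to no earlier proposal.

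The first two facts below restate the definitions, and together they imply the third.

- **(H1)** An input sequence is legal for $L$ if and only if $S(\sigma)\subseteq L$ for all its prefixes $\sigma$.
- **(H2)** If $\sigma'$ extends $\sigma$ by points of $Y$, then $S(\sigma)\subseteq S(\sigma')\subseteq S(\sigma)\cup(Y\setminus W(\sigma))$.
- **(H3)** If $S(\sigma)\subseteq L\subseteq Y\subseteq L\cup W(\sigma)$, then $\sigma$ followed by any enumeration of $Y$ is a complete replay text for $L$.

### A.2 The characterization for arbitrary families

**Proof of Theorem 1.** *Necessity.* Let $G$ be a successful learner. For each language $L$, define a relation on pairs consisting of a history and a natural number. Put $(\sigma',k+1)\prec_L(\sigma,k)$ when:

- $\sigma'$ properly extends $\sigma$ and $S(\sigma')\subseteq L$;
- every point of $L\cap U_k$ occurs in $\sigma'$;
- $G(\sigma')\not\subseteq L$.

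By (H1), an infinite descending chain would produce a complete replay text for $L$ with infinitely many invalid proposals. Thus $\prec_L$ is well founded. Its domain is countable, so

$$
r_L(\sigma,k)=\sup\{r_L(\sigma',k+1)+1:(\sigma',k+1)\prec_L(\sigma,k)\}
$$

is a countable ordinal. Extending $\sigma$ only removes predecessors of $(\sigma,k)$, so it cannot increase $r_L(\sigma,k)$.

Let $\mathcal C$ consist of the states $(S,W,D,\rho)$ for which some history $\sigma$ and some bounded function $k:\mathcal H\to\mathbb N$ satisfy, for all $L$,

$$
S=S(\sigma),\qquad W\subseteq W(\sigma),\qquad D(L)=L\cap U_{k(L)},\qquad \rho(L)\ge r_L(\sigma,k(L)).
$$

Taking $\sigma=(x)$, $W=G(\sigma)$, and $k=0$ gives the required state for each $x$.

To prove that $\mathcal C$ is closed, fix such a state, a bound $n$ on $k$, and a candidate $K$. Continue $\sigma$ by an enumeration of $K\cup W$. By (H3), this is a complete replay text for $K$. Hence some prefix $\sigma'$, longer than $\sigma$, contains all of $(K\cup W)\cap U_n$ and has $H:=G(\sigma')\subseteq K$. Put $T=S(\sigma')\setminus S$. By (H2), $T\subseteq K\setminus W$.

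Suppose that a language $L$ satisfies $S\cup T\subseteq L$, $D(L)\subseteq K\cup W$, and $H\not\subseteq L$. Then all of $D(L)$ occurs in $\sigma'$, so $(\sigma',k(L)+1)\prec_L(\sigma,k(L))$. Set

$$
k'(L)=k(L)+1,\qquad D'(L)=L\cap U_{k'(L)},\qquad \rho'(L)=r_L(\sigma',k'(L))<\rho(L).
$$

This language satisfies Drop. For all other languages, leave $k$, $D$, and $\rho$ unchanged. Those that contain $S\cup T$ satisfy Keep. The resulting $K$-successor belongs to $\mathcal C$, as witnessed by $\sigma'$ and $k'$.

*Sufficiency.* For each state $s$ in the closed set and each candidate $K$, fix a $K$-successor in the set, with data $T(s,K)$ and $H(s,K)$. Also fix a well-ordering of $\mathcal H$.

On receiving $x_0$, the learner enters a state $(\{x_0\},J,D,\rho)$ of the closed set and proposes $J$. In a later round, let $s=(S,W,D,\rho)$ be its state and let $O$ be the set of all observations so far, including the current one. Call a candidate $K$ *ready* if

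$$
T(s,K)\subseteq O\subseteq K\cup W.
$$

If some candidate is ready, the learner takes the first one, proposes $H(s,K)$, and moves to the fixed successor. Otherwise it repeats its previous proposal.

Fix a complete replay text for $L$. The set $W$ is always the union of the earlier proposals, so $O\subseteq L\cup W$. Each set added to $S$ lies in $O\setminus W\subseteq L$. Therefore $L$ is always a candidate.

The learner moves infinitely often. Indeed, if it made no further move from some state $s$, then $L$ would become ready once the finite set $T(s,L)\subseteq L$ had appeared.

The rank of $L$ never increases, so it drops only finitely often. Afterwards every move satisfies Keep for $L$, and $D(L)$ stays fixed. Eventually $D(L)\subseteq O$. Each later move has $D(L)\subseteq O\subseteq K\cup W$ and hence proposes a subset of $L$. The proposals between moves are repetitions, so the learner succeeds. ∎

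### A.3 The criteria without ranks

Both sufficiency proofs use Theorem 1 with ranks that only count down. List a countable family without repetition as $L_1,L_2,\ldots$, where the list may be finite, and put

$$
\rho_n(L_i)=\max(i-n,0).
$$

In passing from $\rho_n$ to $\rho_{n+1}$, every $L_i$ with $i>n$ satisfies Drop. It therefore suffices to check Keep for $i\le n$.

#### A.3.1 Finite elasticity

**Proof of Theorem 2.** *Necessity.* This is the argument of Li and Zhang. Let $J$ be the first proposal of a successful learner on $x$. The set $L\cup J$ is the same for all members $L$ of a group. By (H3), $x$ followed by an enumeration of this set is a complete replay text for each of them. Given finitely many members, a sufficiently late proposal lies in all of them.

*Sufficiency.* We use a standard consequence of finite elasticity: every $A\subseteq U$ has a finite subset $B(A)$ such that each language containing $B(A)$ contains $A$. Otherwise we could start from any $w_0\in A$ and repeatedly choose a language $K_n\supseteq\{w_0,\ldots,w_{n-1}\}$ and a point $w_n\in A\setminus K_n$. The map $L\mapsto B(L)$ is injective on $\mathcal H$, so $\mathcal H$ is countable.

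Fix $x$ and its language $J$, and put $D(L)=B(L\setminus J)$. Consider the states $(S,W,D,\rho_n)$ in which $x\in S$, $J\subseteq W$, and every candidate contains $W\setminus J$. They include $(\{x\},J,D,\rho_0)$. We show that they form a closed set.

Given a candidate $K$, put $T=D(K)\setminus W$. Choose a language $H\subseteq K$ that lies in every $L_i$, $i\le n$, belonging to the group of $K$.

A language $L\supseteq S\cup T$ contains both $T$ and $W\setminus J$. It therefore contains $D(K)$, and so

$$
H\setminus J\subseteq K\setminus J\subseteq L.
$$

Hence $(S\cup T,W\cup H,D,\rho_{n+1})$ is again a state of the stated kind.

Suppose in addition that $D(L)\subseteq K\cup W$. The set $D(L)$ avoids $J$, and $K$ contains $W\setminus J$. Thus $D(L)\subseteq K$, which gives $L\setminus J\subseteq K$. So $L$ and $K$ are in the same group. If $L=L_i$ with $i\le n$, then $H\subseteq L$, which is Keep.

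Take the union of these closed sets over all $x$ and apply Theorem 1. ∎

#### A.3.2 Transitive compatibility

**Proof of Theorem 3.** *Necessity.* For a successful learner $G$, let $\mathcal P$ consist of the pairs $(S(\sigma),W)$ with $W\subseteq W(\sigma)$. Condition 1 is immediate. Fix such a pair and a language $K\supseteq S(\sigma)$.

There is an extension $\sigma'$ of $\sigma$ by points of $K\cup W$ such that $G$ proposes a subset of $K$ on $\sigma'$ and on all its further extensions by points of $K\cup W$. Otherwise we could alternate between appending the next point of $K\cup W$ and forcing an invalid proposal. By (H3), this would defeat $G$ on $K$.

Put $T=S(\sigma')\setminus S(\sigma)$ and $H=G(\sigma')$. Then $T\subseteq K\setminus W$ by (H2), and the new pair lies in $\mathcal P$. If $S(\sigma')\subseteq L\subseteq K\cup W$, continue $\sigma'$ by an enumeration of $L$. All proposals stay inside $K$, and by (H3) they eventually lie inside $L$. So $L$ is compatible with $K$.

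*Sufficiency.* For each $(S,W)\in\mathcal P$, add to $\mathcal P$ all pairs $(S',W')$ with $S'\supseteq S$ and $W'\subseteq W$. Condition 2 holds for the added pairs, with the same $T$ and $H$. After this change, we may enlarge $T$ by finitely many points of $K\setminus W$ in condition 2, and replace $H$ by any language inside it.

Let $\mathcal C$ consist of the states $(S,W,D,\rho_n)$ with $(S,W)\in\mathcal P$ and the following property.

> $(*)$ If $L_i$ and $K$ are candidates, $i\le n$, and $D(L_i)\subseteq K\cup W\subseteq L_i\cup W$, then $K$ is compatible with $L_i$.

For $n=0$ the property is vacuous, so $\mathcal C$ has the initial states required by Theorem 1.

Fix a state in $\mathcal C$ and a candidate $K$. Take $T$ and $H$ from condition 2 and adjust them as follows, for each $i\le n$ in turn.

- If $L_i$ is compatible with $K$, replace $H$ by a language inside $H\cap L_i$. One exists by transitivity, since $H\subseteq K$ is compatible with $K$.
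- Add $(D(L_i)\cap K)\setminus W$ to $T$.
- Add to $T$ one point of $K\setminus(L_i\cup W)$, if there is one.

Put $S'=S\cup T$ and $W'=W\cup H$, so that $(S',W')\in\mathcal P$.

Let $i\le n$ and $L_i\supseteq S'$, and leave $D(L_i)$ unchanged. The third adjustment gives $K\subseteq L_i\cup W$. If $D(L_i)\subseteq K\cup W$, then $(*)$ and the first adjustment give $H\subseteq L_i$. So Keep holds.

To see that $(*)$ persists for this $i$, let $K'\supseteq S'$ satisfy $D(L_i)\subseteq K'\cup W'\subseteq L_i\cup W'$. Since $H\subseteq K\subseteq L_i\cup W$, we have $L_i\cup W'=L_i\cup W$. By the second adjustment, the points of $D(L_i)$ in $W'\setminus W$ lie in $T\subseteq K'$. Hence $D(L_i)\subseteq K'\cup W\subseteq L_i\cup W$, and $(*)$ for the old state applies.

Finally, suppose that $L_{n+1}$ exists and contains $S'$. Let its new tell-tale be the finite set that condition 2 supplies for $(S',W')$ and $L_{n+1}$. This set avoids $W'$, so condition 2 gives $(*)$ for $i=n+1$. Leave all other tell-tales unchanged. With ranks $\rho_{n+1}$, we have a $K$-successor in $\mathcal C$, and Theorem 1 applies. ∎

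### A.4 Simulating infinite games

Sections A.4.1–A.4.3 prove Theorem 4.

#### A.4.1 The family

We first give each move of Player I infinitely many copies. Fix $\phi:\mathbb N\to\mathbb N$ that takes every value infinitely often. Let $\bar c(p)$ be the $c$-color of the position obtained from $p$ by applying $\phi$ to the moves of Player I. A winning strategy for Player II in $\Gamma_c$ yields one in $\Gamma_{\bar c}$.

Write $\varepsilon$ for the empty position. A *challenge* $pa$ is a position $p$ followed by a move $a$ of Player I. For a position $p\ne\varepsilon$, let $p^-$ be the challenge obtained by deleting its last move. Put $\varepsilon^-=*$, a new symbol.

The universe consists of the following distinct points, where $p$ ranges over positions and $a,i,j,m$ over $\mathbb N$:

- *markers* $v_*$ and $v_{pa}$;
- *test points* $d_{p,j}$;
- *keys* $k_p$, for $p\ne\varepsilon$;
- *tags* $z_{p,a,j}$ and $r_{i,m}$;
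- two further points $y_0,y_1$.

The family $\mathcal H_c$ has the *large* languages

$$
R_{i,m}=U\setminus\{r_{i,m}\},\qquad
X_{p,a,j}=U\setminus\{z_{p,a,j},\ v_{p^-},\ v_{pa},\ d_{p,j},\ k_p\},
$$

where $k_p$ is left off the list when $p=\varepsilon$. It also has the *small* languages

$$
\begin{aligned}
F_e&=\{y_e\}\cup\{z_{p,a,j}:j\not\equiv e \ (\mathrm{mod}\ 2)\}\qquad(e=0,1),\\
H_\varepsilon&=\{d_{\varepsilon,j}:j\in\mathbb N\}\cup\{\text{all keys}\}\cup\{\text{all tags}\},\\
H_{pab}&=\{d_{pab,j}:j\in\mathbb N\}\cup\{k_{pab}\}\cup\{z_{p',a',j}:p'a'\ne pa\}\cup\{r_{\bar c(p),m}:m\in\mathbb N\}.
\end{aligned}
$$

Each membership depends on at most one value of $c$, which gives continuity.

The points have the following roles. The adversary poses a challenge $pa$ by withholding two markers. The test points of $p$ distinguish the languages $X_{p,a,j}$ until $H_p$ has been proposed. After that the learner must answer with some $H_{pab}$, which hides the next test points. The keys prevent the adversary from starting in the middle of the game, and the tags determine the inclusions.

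**Inclusions.** Each large language omits exactly one tag, and different ones omit different tags. So large languages are pairwise incomparable. Each small language has a point that lies in no other small language, and no small language contains a marker. Thus every strict inclusion puts a small language inside a large one, and there is no chain of three. Reading off the omitted points gives the full list:

$$
\begin{aligned}
&F_e\subseteq R_{i,m}\text{ always}, &&F_e\subseteq X_{p,a,j}\iff j\equiv e\ (\mathrm{mod}\ 2),\\
&H_{pab}\subseteq R_{i,m}\iff \bar c(p)\ne i,\qquad &&H_{p'a'b}\subseteq X_{p,a,j}\iff p'a'=pa.
\end{aligned}
\tag{1}
$$

The language $H_\varepsilon$ is comparable with no other language.

**Littlestone dimension.** This dimension equals the optimal mistake bound for predicting membership online (Littlestone, 1988). The large languages need at most five mistakes, since each omits at most five points.

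For the languages $H_{pab}$, start by predicting membership exactly on the $z$-tags. A mistake on an $r$-tag determines all $r$-tags. A mistake on a $z$-tag determines all $z$-tags. Any other mistake determines the language. So three mistakes suffice.

The remaining three languages need at most one mistake, by majority vote. Run these three predictors in turn, switching when a bound is exceeded. This costs at most $6+4+1=11$ mistakes.

#### A.4.2 From a learner to a winning strategy

Let $G$ succeed on $\mathcal H_c$. Enumerate $H_\varepsilon$ until $G$ proposes a subset of it, which must be $H_\varepsilon$ itself. Call this history $\sigma_0$. By (H2), no key or tag is added to $S$ after $\sigma_0$.

To play $\Gamma_c$, Player II maintains a position $p$ that $\phi$ maps to the actual position. She also maintains an extension $\sigma$ of $\sigma_0$ such that

$$
H_\varepsilon\cup H_p\subseteq W(\sigma),\qquad v_{p^-}\notin S(\sigma),\qquad k_p\notin S(\sigma)\ \text{ if }p\ne\varepsilon.
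\tag{2}
$$

This holds for $p=\varepsilon$ and $\sigma=\sigma_0$.

Suppose that Player I plays $a'$ in round $n$. Choose $a\in\phi^{-1}(a')$ such that $S(\sigma)$ contains none of the points $v_{pa}$, $k_{pab}$, $z_{p,a,j}$, for any $b$ and $j$. This is possible because $S(\sigma)$ is finite and each of its points excludes at most one $a$. Next choose $j$ with $d_{p,j},d_{p,j+1}\notin S(\sigma)$.

Both $X_{p,a,j}$ and $X_{p,a,j+1}$ now contain $S(\sigma)$. Both are subsets of

$$
Y=U\setminus\{v_{p^-},v_{pa}\},
$$

and the points of $Y$ that they omit lie in $H_\varepsilon\cup H_p$. By (H3), $\sigma$ followed by an enumeration of $Y$ is a complete replay text for both. By (1), the only languages contained in both are those of the form $H_{pab}$.

Extend $\sigma$ along this text, by at least one point, until all of $Y\cap U_n$ has appeared and the current proposal is some $H_{pab}$. Player II answers $b$. Condition (2) holds at $pab$: the marker $v_{pa}$ was not in $S(\sigma)$ and is not in $Y$, and the key $k_{pab}$ was not in $S(\sigma)$ and cannot be added.

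Consider an infinite play of this strategy. Each marker is withheld in at most two rounds, and no other point is withheld. So the union of the histories lists all of $U$. Given a color $i$, choose $m$ with $r_{i,m}\notin S(\sigma_0)$. This tag never enters $S$, so by (H1) the union is a complete replay text for $R_{i,m}$.

By (1), every position $p$ of the play with $\bar c(p)=i$ yields a proposal $H_{pab}\not\subseteq R_{i,m}$. Since $G$ succeeds, there are only finitely many such positions. Hence Player II wins.

#### A.4.3 From a winning strategy to a learner

Let $\tau$ be a winning strategy for Player II in $\Gamma_{\bar c}$, viewed as a map from challenges to moves. List the markers in a sequence that starts with $v_*$. Our learner proposes only small languages, so every marker it sees belongs to the target.

*Phase 1: no marker has appeared.* If a test point has appeared, let $d_{q,j}$ be the first one to do so. If in addition $q=\varepsilon$ or $k_q$ has appeared, propose $H_q$. In all other cases, propose $F_1$ if $y_1$ has appeared and $F_0$ if it has not.

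The languages $F_0,F_1$ contain no test points or keys. Therefore the first test point seen in Phase 1 belongs to the target. Likewise, if Phase 1 proposes $H_q$ with $q\ne\varepsilon$, then $k_q$ belongs to the target.

*Phase 2: a marker has appeared.* The learner keeps a set of *active* positions, initially $\{\varepsilon\}$. In round $t$, let $M_t$ be the set of the first two markers in the list that have not appeared. At most one challenge $pa$ satisfies $M_t=\{v_{p^-},v_{pa}\}$.

1. If there is no such challenge, propose $F_0$.
2. If there is one and $p$ is not active, find the least $j$ such that $d_{p,j}$ has not appeared, and propose $F_{j\bmod2}$.
3. If there is one and $p$ is active, put $b=\tau(pa)$, propose $H_{pab}$, and make $pab$ active. We say that the round *answers* $pa$.

Positions stay active once they become active. We check each kind of target.

*Small targets.* No marker appears, so Phase 1 never ends. For the target $F_0$, induction shows that all observations lie in $F_0$ and all proposals equal $F_0$. For $F_1$, no test point appears and $y_1$ does, so the proposals settle on $F_1$. For $H_q$, the first test point reveals $q$. The key $k_q$ appears if $q\ne\varepsilon$, so the proposals settle on $H_q$.

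*The target $X_{p,a,j}$.* Eventually $M_t=\{v_{p^-},v_{pa}\}$ in every round. If $p$ is ever active, the proposals settle on $H_{pa\tau(pa)}$, which is valid by (1).

Otherwise $p\ne\varepsilon$, and Phase 2 never proposes $H_p$. Neither does Phase 1, because $k_p$ is outside the target. No other small language contains $d_{p,j}$, so this point never appears. All other test points of $p$ do appear. The proposals settle on $F_{j\bmod2}$, which is valid by (1).

*The target $R_{i,m}$.* Every marker appears, and in particular Phase 1 ends. By (1), a proposal in Phase 2 is invalid only if it answers a challenge $pa$ with $\bar c(p)=i$. For a fixed $p$, only finitely many rounds answer a challenge at $p$, since all of them precede the appearance of $v_{p^-}$. It therefore suffices to show that the positions at which challenges are answered lie on a single play consistent with $\tau$. Such a play has only finitely many positions of color $i$.

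The first answered challenge, if any, is at $\varepsilon$. Let $t<t'$ be consecutive answering rounds, with challenges $pa$ and $p'a'$. We claim that $v_{p'^-}\in M_t$. This marker has not appeared by round $t'$.

- If $p'=\varepsilon$, it is the first marker in the list, so it belongs to $M_t$.
- Otherwise $p'$ became active in an answering round $s\le t$, and $v_{p'^-}\in M_s$. A marker remains among the first two unseen markers until it appears, so again it belongs to $M_t$.

Thus $p'^-$ equals $p^-$ or $pa$. An active position $q$ is determined by $q^-$, because either $q=\varepsilon$ or its last move is $\tau(q^-)$. Hence $p'=p$ or $p'=pa\tau(pa)$. The positions lie on one play consistent with $\tau$, which completes the proof of Theorem 4. ∎

#### A.4.4 The complexity of generatability

**Proof of Corollary 5.** *Membership.* In the *replay game* of a sequence $(L_i)$, Player I plays observations and Player II plays indices of proposals. Player II wins if all $L_i$ are infinite and, for every $i$, at least one of the following holds:

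- the input is illegal for $L_i$;
- some point of $L_i$ never appears;
- all but finitely many proposals lie in $L_i$.

Each alternative is $F_\sigma$ jointly in the family and the play, and infinitude is a $G_\delta$ condition. So the winning condition is $\mathbf\Pi^0_3$. Winning strategies of Player II are exactly successful learners.

*Hardness.* Let $B=\bigcap_iB_i\subseteq\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$, with each $B_i$ an $F_\sigma$ set. Write the complement of $B_i$ as $\bigcap_kO_{i,k}$, where the open sets $O_{i,k}$ decrease and $O_{i,0}$ is the whole space.

Fix $y$ and a position $p$ of $n$ rounds. Let $\ell_i(p)$ be the largest $k\le n$ such that $O_{i,k}$ contains the cylinder determined by $p$ and the first $n$ entries of $y$. Along a play $w$, the number $\ell_i$ is nondecreasing, and it is bounded exactly when $(y,w)\in B_i$.

Let $c_y(p)$ be the least $i\le n$ for which $\ell_i$ increased in the last round, or $n$ if there is none. If every $\ell_i$ is bounded, each color occurs finitely often. If some $\ell_i$ is unbounded, a color at most $i$ occurs infinitely often. So Player II wins the play $w$ of $\Gamma_{c_y}$ exactly when $(y,w)\in B$. By Theorem 4, the continuous map $y\mapsto\mathcal H_{c_y}$ is the required reduction.

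*Neither analytic nor coanalytic.* The trees on $\mathbb N$ with an infinite branch form a complete analytic set (Kechris, 1995, Theorem 27.1). Given a tree, color a position of $n$ rounds by $n$ if the moves of Player II form a node, and by $0$ otherwise. Player II wins exactly when the tree has an infinite branch. Alternatively, use color $0$ if the moves of Player I form a node, and $n$ otherwise. Now Player II wins exactly when the tree has no infinite branch. By Theorem 4, both a complete analytic set and its complement reduce to $\mathrm{Gen}$. This proves (a).

*Unbounded ranks.* Suppose that ranks below a countable $\gamma$ suffice for every generatable countable family. The closed set can be taken countable: choose one initial state per point, and repeatedly add one successor per state and candidate. A countable list of states with ranks below $\gamma$ is coded by a point of a Polish space. The requirements of Theorem 1 are Borel in this code and the family, since all their quantifiers range over countable sets. Then $\mathrm{Gen}$ would be analytic, contrary to (a). ∎

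### A.5 Randomized learners

**Proof of Theorem 6(a).** A successful deterministic learner has success probability $1$. Conversely, suppose that $\mathcal H$ is not generatable. Every game on $\mathbb N$ with a Borel winning condition is determined (Martin, 1975). So Player I has a winning strategy in the replay game.

Run this strategy against a randomized learner. For each seed there is a language for which the input is a complete replay text and the learner fails. Since $\mathcal H$ is countable, this event has probability $\delta>0$ for some fixed $L=\{w_1,w_2,\ldots\}$. Call the event $A$.

It remains to turn the strategy into an adversary for $L$. On $A$, every $w_k$ appears. Choose deadlines $t_k$ with

$$
\Pr[A\text{ holds and }w_k\text{ has not appeared by round }t_k]\le\delta\,2^{-k-1}.
$$

The adversary follows the strategy until a deadline is missed or the next point would be illegal for $L$. From then on it enumerates $L$. It produces a complete replay text for $L$ against every sequence of proposals. With probability at least $\delta/2$, the event $A$ holds and the adversary never departs from the strategy. The success probability is therefore at most $1-\delta/2$. ∎

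**Proof of Theorem 6(b).** *Upper bound.* Fix a randomized learner and a point $x$. For a target $L\ni x$, the adversary presents $x$, observes the first proposal $J$, and then lists $L\cup J$ in the fixed order of $U$. All targets in one $(x,J)$-group $E$ receive the same input. Let $h(E)$ be the first language, in a fixed order of $\mathcal H$, that is proposed infinitely often on this input.

Each seed thus determines a plan, and the plan covers every target on which the learner succeeds with that seed. Taking $\mu$ to be the distribution of this plan, and minimizing over $x$, bounds the success probability by $v(\mathcal H)$.

*Attaining the bound.* On seeing $x$, draw a plan from an optimal distribution and propose $J$. We may assume that each $h(E)$ lies inside some member of $E$. Otherwise it covers nothing and can be replaced by a member of $E$.

Now use the least-residual rule of Li and Zhang. Retain the languages that contain $x$ and every observation outside $J$. If one retained residual is contained in all the others, propose $h(E)$ for its group $E$. Otherwise propose $J$.

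Let $L$ be the target. If all proposals so far lie in $L\cup J$, then $L$ is retained, so the next proposal also lies in $L\cup J$. By induction, $L$ is always retained. Each of the finitely many languages that does not contain $L\setminus J$ is eventually discarded. The proposals then settle on $h(E)$ for the group $E$ of $L$. So the learner succeeds whenever the plan covers $L$.

*The worst family of size $N$.* Any two distinct languages containing $x$ can be named $L,L'$ so that $L'\not\subseteq L$. With $J=L$ they fall in different groups, so one plan covers both. Choosing the pair uniformly covers each language with probability at least $2/N$. If only one language contains $x$, it can be covered with probability $1$.

For equality, take $L_i=Q\cup\{a_s:1\le s\le N,\ s\ne i\}$ for $1\le i\le N$, where $Q$ is infinite and the points $a_s\notin Q$ are distinct. For $x\in Q$, every $J$ gives exactly two groups. The family is an antichain, so a plan covers at most two languages. Hence $v(\mathcal H)\le2/N$. ∎
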